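# Characterization of Global Approximate Controllability for a Phase Field Equation, with Application to a Single Scalar Heat Input

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the heat actuators by which the Caginalp phase field system is globally approximately controllable in $L^2$. The system has a cubic nonlinearity, constant coefficients, positive latent heat and Neumann boundary conditions. The space dimension is at most three, and no bounds are imposed on the controls. The necessary and sufficient condition depends neither on the final time nor on the material constants. For a $C^2$ domain and a source $f(t)b(x)$ whose fixed profile $b$ is supported in a small interior ball, it says that $\int b\neq0$ and that no nontrivial isometry preserves both the domain and $b$. In this case one scalar function of time steers temperature and phase from any state arbitrarily close to any other, in any positive time.

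**Key words** Phase field equation, global approximate controllability, scalar control, return method, Borsuk–Ulam theorem, symmetry.

**AMS subject classifications** 93B05, 93C20, 35K58, 80A22

## 1 Introduction

In this paper we ask which heating devices can steer a solidification process to a prescribed state. In the phase field model of Caginalp [8], the temperature $u$ and the phase function $\varphi$ of a material occupying a domain $\Omega$ obey

$$u_t+\frac{\ell}{2}\varphi_t=\kappa\Delta u+Bf,\qquad \tau\varphi_t=\xi^2\Delta\varphi+g(\varphi)+2u\qquad\text{in }\Omega\times(0,T],\tag{1.1}$$

together with

$$\partial_nu=\partial_n\varphi=0\ \text{ on }\partial\Omega\times(0,T),\qquad u(0)=u_0,\quad\varphi(0)=\varphi_0 .\tag{1.2}$$

Here $g$ is a cubic polynomial, typically $g(z)=\frac12(z-z^3)$. The control $f(t)$ takes values in a Hilbert space $\mathcal U$, and the linear operator $B$ describes the heating device. We call the elements of $B\mathcal U$ *profiles*. The example of most interest is one heater of fixed shape and adjustable power,

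$$\mathcal U=\mathbb R,\qquad (Bf)(x,t)=f(t)\,b(x).\tag{1.3}$$

We say that the system is *controllable in time $T$* if, for every $(u_0,\varphi_0)\in L^2(\Omega)^2$, the final states $(u(T),\varphi(T))$ produced by $f\in L^2(0,T;\mathcal U)$ are dense in $L^2(\Omega)^2$.

Hoffmann and Jiang [19] and Heinkenschloss and Tröltzsch [17] study the optimal control problem of matching desired temperature and phase profiles by a source distributed over all of $\Omega$. In [17] the Lagrange–SQP–Newton method is shown to converge locally and quadratically. Such results tell how to compute a locally optimal heat input. Whether a given device can achieve a good match at all is a controllability question.

Local controllability of the phase field system by distributed controls on a subdomain was proved in [7]. One distributed control is used in [5, 15]. The global results there concern slightly superlinear nonlinearities and do not cover the cubic. A local result for one boundary control in one space dimension is given in [16]. These works rest on the controllability of a linearized system. For a single heat equation with cubic damping and a localized control, global controllability in small time is false [6].

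Global results with finitely many scalar controls are known for several parabolic equations [14, 18, 22]. They use the saturation method of Agrachev and Sarychev [2], with profiles such as Fourier modes that are spread over the domain. That method creates new directions by multiplication and differentiation, and these operations never leave the support of a localized profile. For fluids, Agrachev [1] asked for controls that are both finite dimensional and localized. The progress in [23] uses transport by the flow, which has no counterpart in (1.1).

Our purpose is to settle the question for (1.1), (1.2) and every $B$. Let $S(t)$ be the Neumann heat semigroup. An *invariant factor* is a space $X=L^2(\Omega,\mathfrak F)$, where $\mathfrak F$ is a $\sigma$-algebra of Lebesgue sets containing the null sets, such that

$$S(t)X\subset X,\qquad S(t)B\mathcal U\subset X\qquad\text{for all }t>0 .$$

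For example, the functions invariant under a common symmetry of $\Omega$ and the profiles form an invariant factor. Under the assumptions (A1)–(A3) below, we show in Theorem 7.2 that the system is controllable, in some time or equivalently in every time, if and only if the following two conditions hold.

**(C1)** Some profile $b$ satisfies $\langle b,1\rangle\ne0$.

**(C2)** The only invariant factor is $L^2(\Omega)$.

For a small heater the answer is geometric. Consider (1.3) in a $C^2$ domain, and suppose that

$$b\in L^2(\Omega)\text{ vanishes outside a ball }B_{r_0}(x_0)\text{ with }\overline{B_{3r_0}(x_0)}\subset\Omega.\tag{1.4}$$

Then *the system is controllable if and only if $\int b\neq0$ and the identity is the only isometry that preserves both $\Omega$ and $b$* (Corollary 7.3). Thus, in a $C^2$ domain without symmetries, every heater (1.4) with $\int b\ne0$ works.

This is a nonlinear effect. In a disk or a ball, every $b$ is orthogonal to some Neumann eigenfunction. Hence neither the heat equation nor the linearization of (1.1) at a constant state is approximately controllable by (1.3).

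The proof follows the philosophy of Coron's return method [9]. We construct trajectories that leave the origin, become very large, and nearly return. Along them the cubic term erases perturbations of the phase, so that perturbations of the enthalpy obey the linear heat equation.

The difficulty is the return, since no linear controllability is available. We obtain it by counting. An input with $N$ time frequencies is felt throughout $\Omega$ once its amplitude is somewhat larger than $e^{\sqrt N}$. A solution of size $e^L$ can be forced to become small by about $L^{n/2}$ scalar conditions. For $n\le3$ there are fewer conditions than frequencies, and the Borsuk–Ulam theorem applies.

The latent heat then allows us to store nonlinear functions of the temperature in the enthalpy, where they survive later erasures. This yields a saturation argument based on cube roots. The controls obtained are very large, and we make no claim about their cost or about exact controllability.

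Section 2 collects estimates for the state equation. Section 3 proves the necessity of (C1), (C2) and relates (C2) to isometries. The counting argument is carried out in Sections 4 and 5, and the saturation argument in Section 6. Section 7 contains the main results. A lemma from function theory is proved in the appendix.

The following assumptions are in force throughout.

**(A1)** $\Omega\subset\mathbb R^n$, $n\le3$, is a bounded connected Lipschitz domain.

**(A2)** $\kappa,\xi,\ell,\tau$ are positive constants, and $g(z)=a_0+a_1z+a_2z^2-a_3z^3$ with real constants $a_i$ and $a_3>0$.

**(A3)** $B:\mathcal U\to H^1(\Omega)'$ is linear and bounded.

The equations are understood weakly, so (A3) includes heat fluxes through the boundary.

We write $H=L^2(\Omega)$, $V=H^1(\Omega)$ and $Q=\Omega\times(0,T)$. The scalar product and norm of $H$ or $H^2=H\times H$ are $(\cdot,\cdot)$ and $\|\cdot\|$. The operator $A:V\to V'$ is $-\Delta$ with Neumann conditions, so $S(t)=e^{-tA}$. The projection onto the eigenspace of an eigenvalue $\lambda$ is $P_\lambda$, and $P_{\le\Lambda}=\sum_{\lambda\le\Lambda}P_\lambda$. Eigenfunctions are analytic in $\Omega$. The standard heat kernel bound [10] gives

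$$\operatorname{rank}P_{\le\Lambda}\le C\Lambda^{3/2},\qquad\Lambda\ge1.\tag{1.5}$$

Cube roots are real. The value of $C$ may change from line to line.

## 2 Well-Posedness of the State Equation and Basic Estimates

Let $z_0=a_2/(3a_3)$ and $\mu=(\tau\kappa/a_3)^{1/2}$. We take $\kappa t$ as the new time, $(\varphi-z_0)/\mu$ as the new phase function and $(2u+g(z_0))/(\tau\kappa\mu)$ as the new temperature, and we rescale $f$. Put $l=\ell/(\tau\kappa)$ and $d=\xi^2/(\tau\kappa)$, and introduce the enthalpy $e=u+l\varphi$. For a suitable $a\in\mathbb R$, the state equation becomes the case $h=(Bf,0)$ of

$$e'+Ae-lA\varphi=h_1,\qquad \varphi'+dA\varphi-a\varphi+\varphi^3-e=h_2 .\tag{2.1}$$

This change of variables does not affect our claims, and from now on we work with $y=(e,\varphi)$. The system (2.1) is odd in $(y,h)$. A solution with $h=0$ is called *free*.

**Theorem 2.1** *For $y(0)\in H^2$ and $h\in L^2(0,T;V')^2$, the system (2.1) has a unique solution $y\in C([0,T];H^2)\cap L^2(0,T;V^2)$ with $\varphi\in L^4(Q)$. For $T\le1$ the following estimates hold, with $C$ independent of $T$ and of the solutions.*

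(i) *Two solutions $y,\bar y$ with right hand sides $h,\bar h$ satisfy*

$$\sup_t\|y-\bar y\|^2+\int_0^T\|y-\bar y\|_{V^2}^2+\int_Q(\varphi^2+\bar\varphi^2)(\varphi-\bar\varphi)^2\le C\big(\|y(0)-\bar y(0)\|^2+\|h-\bar h\|_*^2\big),\tag{2.2}$$

*where $\|\cdot\|_*$ is the norm of $L^2(0,T;V')^2+L^1(0,T;H)^2$.*

(ii) *Let $h=(Bf,0)$, let $U'+AU=Bf$ with $U(0)\in H$, and put $z=e-U$. Then $(z,\varphi)$ solves (2.1) with right hand side $(0,U)$, and*

$$\sup_t\|(z,\varphi)\|^2\le C\Big(\|(z,\varphi)(0)\|^2+\int_Q|U|^{4/3}\Big).\tag{2.3}$$

**Proof:** As in the appendix of [17], we test the two equations with $e$ and with a multiple of $\varphi$, here $(l^2/d)\varphi$. The second order terms give

$$\|\nabla e\|^2-l(\nabla\varphi,\nabla e)+l^2\|\nabla\varphi\|^2\ge\tfrac12\|\nabla e\|^2+\tfrac{l^2}2\|\nabla\varphi\|^2 .\tag{2.4}$$

For real $r,s$ we have

$$(r^3-s^3)(r-s)\ge\tfrac12(r^2+s^2)(r-s)^2\ge\tfrac14(r-s)^4.\tag{2.5}$$

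In the corresponding weighted scalar product, the spatial operator is therefore monotone and coercive up to a multiple of the identity. Existence and the energy identity follow from [20, Ch. 2, §1]. The same test applied to $y-\bar y$, together with Gronwall's lemma, gives (2.2) and uniqueness. For (2.3) we test the system for $(z,\varphi)$ and use $U\varphi\le\varphi^4+|U|^{4/3}$. □

Let $\mathcal R_T(y_0)$ be the *closure* in $H^2$ of the set of states reachable from $y_0$ at time $T$. By (2.2), approximate motions can be concatenated:

$$y_1\in\mathcal R_{T_1}(y_0),\quad y_2\in\mathcal R_{T_2}(y_1)\quad\Longrightarrow\quad y_2\in\mathcal R_{T_1+T_2}(y_0).\tag{2.6}$$

The next estimate will show that $\varphi$ is close to the cube root of a large temperature.

**Lemma 2.2** *Let $\varphi$ be as in Theorem 2.1 and satisfy $\varphi'+dA\varphi+\varphi^3=k\in L^2(Q)$. For every $\chi\in H^1(Q)\cap L^4(Q)$,*

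$$\int_Q|\varphi-\chi|^4\le C\Big(\|\varphi(0)-\chi(0)\|^2+\int_Q|\nabla\chi|^2+\int_Q|k-\chi^3-\chi_t|^{4/3}\Big),$$

*where $C$ depends only on $d$.*

**Proof:** The function $r=\varphi-\chi$ solves $r'+dAr+\varphi^3-\chi^3=k-\chi^3-\chi_t-dA\chi$. Test with $r$, and use (2.5) and Young's inequality. □

**Lemma 2.3** *Let $v\in V'$, $j\in\{0,1\}$ and $T>0$. The families $\{A^jS(t)v:0<t<T\}$ and $\{\lambda^jP_\lambda v\}_\lambda$ have the same closed span in $H$.*

**Proof:** A vector $w$ is orthogonal to the first family if and only if $\sum_\lambda\lambda^je^{-\lambda t}(P_\lambda v,w)$ vanishes on $(0,T)$. By analyticity the series then vanishes for all $t>0$. This happens if and only if all its coefficients are zero. □

In particular, a closed subspace of $H$ is invariant under $S$ if and only if it is invariant under all $P_\lambda$. In that case both the subspace and its orthogonal complement are spanned by eigenfunctions.

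## 3 Necessary Conditions and Their Geometric Meaning

**Lemma 3.1** *If the system is controllable in some time, then* (C1) *and* (C2) *hold.*

**Proof:** If (C1) fails, then $\int_\Omega e$ is conserved.

Let $X$ be an invariant factor and let $\Pi$ be the orthogonal projection onto $X$. It is a conditional expectation, so it is bounded on $L^4(\Omega)$. It commutes with all $P_\lambda$. Hence it acts on $V$ and $V'$, commutes with $A$, and satisfies $\Pi B=B$.

Take a controlled solution with $y(0)=0$, and test (2.1) with $(I-\Pi)e$ and $(l^2/d)(I-\Pi)\varphi$. The control drops out. Since $(\Pi\varphi)^3$ is $\mathfrak F$-measurable,

$$\int_\Omega\varphi^3(\varphi-\Pi\varphi)=\int_\Omega\big(\varphi^3-(\Pi\varphi)^3\big)(\varphi-\Pi\varphi)\ge0 .$$

Now (2.4) and Gronwall's lemma give $(I-\Pi)y=0$. Thus $\mathcal R_T(0)\subset X^2$, and controllability forces $X=H$. □

An invariant factor need not come from a symmetry of $\Omega$. For $\Omega=(0,3)$ and $b=2+\cos\pi x$, the functions of $\cos\pi x$ form one, although $b$ is not symmetric about $3/2$. A small interior heater excludes such examples.

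**Theorem 3.2** *Let $\Omega$ be of class $C^2$, and let some profile $b\ne0$ satisfy (1.4). Then* (C2) *fails if and only if there is an isometry $\Theta\neq\mathrm{id}$ of $\mathbb R^n$ with $\Theta\Omega=\Omega$ that leaves every profile invariant.*

The polynomial algebra in the proof is a Laplacian algebra in the sense of Mendes and Radeschi [21]. Step (iii) is a low dimensional instance of their theory, for which we give a direct argument. The use of the centroid in step (i) has a discrete analogue in [11].

**Proof:** Given $\Theta$, the $\Theta$-invariant functions form an invariant factor different from $H$.

Conversely, let $X=L^2(\Omega,\mathfrak F)\ne H$ be an invariant factor, with projection $\Pi$. Since $b=\lim_{t\to0}S(t)b\in X$, the set $D=\{b\ne0\}$ belongs to $\mathfrak F$. Thus $\Pi$ acts on $L^2(D)$, with range $X_D=X\cap L^2(D)$. We have

$$X_D\ne L^2(D),\tag{3.1}$$

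because otherwise the eigenfunctions spanning $X^\perp$ would vanish on a set of positive measure. We place the origin at the centroid of $D$ and identify polynomials with their restrictions to $D$.

(i) *$\Pi$ preserves homogeneous polynomials.* Let $k$ be a bounded radial function supported in $\overline{B_{2r_0}(0)}$. By the mean value property of the Helmholtz equation, every eigenfunction $\psi$ with eigenvalue $\lambda$ satisfies $k*\psi=c_k(\lambda)\psi$ on $B_{r_0}(x_0)$. For $v\in X_D$ this gives $P_\lambda(k*v)=c_k(\lambda)P_\lambda v\in X$, so $k*v\in X$. Consequently the integral operators on $L^2(D)$ with kernels $|x-x'|^{2j}$, $j\ge0$, preserve $X_D$.

Applying the operator with $j=1$ to $1_D$ shows that $|x|^2\in X_D$. Multiplication by $|x|^2$ therefore preserves $X_D$. Since $2x\cdot x'=|x|^2+|x'|^2-|x-x'|^2$, so does

$$(K_mv)(x)=\int_D(x\cdot x')^m\,v(x')\,dx',\qquad m\ge0 .$$

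This operator is self-adjoint and hence commutes with $\Pi$. Its range is the space $\mathcal P_m$ of homogeneous polynomials of degree $m$, because monomials are linearly independent in $L^2(D)$. Thus $\Pi\mathcal P_m\subset\mathcal P_m$. It follows that the polynomials in $X_D$ form a graded algebra $\mathcal A$ that is dense in $X_D$.

(ii) *$\mathcal A$ is invariant under $\Delta$.* Consider the scalar product $[p,q]=(p(\partial)q)(0)$ on polynomials. It is invariant under orthogonal maps, and

$$[K_mv,q]=m!\int_Dvq,\qquad q\in\mathcal P_m .\tag{3.2}$$

Hence $[\Pi K_mv,q]=[K_m\Pi v,q]=[K_mv,\Pi q]$, so $\Pi$ is self-adjoint for $[\cdot,\cdot]$. It commutes with multiplication by $|x|^2$, and therefore with the adjoint of that operator, which is $\Delta$. For $p,q\in\mathcal A$ we conclude that

$$\Delta p\in\mathcal A,\qquad 2\nabla p\cdot\nabla q=\Delta(pq)-p\Delta q-q\Delta p\in\mathcal A .$$

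(iii) *Some orthogonal map $\Theta\ne\mathrm{id}$ fixes all elements of $\mathcal A$.* Let $r\ge1$ be the maximum over $x\in\mathbb R^n$ of the dimension of $\{\nabla p(x):p\in\mathcal A\}$.

Suppose first that $r=n$. Choose $p_1,\dots,p_n\in\mathcal A$ such that the matrix $\Gamma=(\nabla p_i\cdot\nabla p_j)$ has determinant $J\not\equiv0$. Note that $J\in\mathcal A$. If $\mathcal A$ separated the points of $\{J\ne0\}$, a countable basis of $\mathcal A$ would generate the Borel subsets of this set, contrary to (3.1). So there are points $x\ne x'$ in $\{J\neq0\}$ at which all elements of $\mathcal A$ agree.

Near both points, $p_1,\dots,p_n$ are analytic coordinates. The derivatives of a function $q$ in these coordinates are the entries of $\Gamma^{-1}(\nabla p_j\cdot\nabla q)_j$. Hence these derivations preserve the algebra $\mathcal A[1/J]$, whose elements also agree at $x$ and $x'$. Every $q\in\mathcal A$ therefore has the same Taylor series at the two points.

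Let $\Theta$ be the local diffeomorphism with $\Theta x=x'$ and $p_i\circ\Theta=p_i$. Then $q\circ\Theta=q$ near $x$ for all $q\in\mathcal A$. In particular $\Gamma\circ\Theta=\Gamma$, so $\Theta$ preserves the Euclidean metric and extends to an isometry of $\mathbb R^n$. The polynomial identities $q\circ\Theta=q$ then hold everywhere, and $q=|x|^2$ shows that $\Theta$ is orthogonal.

If $r=1<n$, all gradients are parallel to $x$. The elements of $\mathcal A$ are radial, and any orthogonal $\Theta\ne\mathrm{id}$ will do.

It remains to treat $r=2$, $n=3$. Choose a homogeneous $p\in\mathcal A$ and a small open part of the unit sphere on which the spherical gradient $\nabla_Sp$ does not vanish. Since $r=2$, every element of $\mathcal A$ is a function of $p$ there. With $m=\deg p$, this applies to

$$|\nabla_Sp|^2=|\nabla p|^2-m^2p^2,\qquad\Delta_Sp=\Delta p-m(m+1)p .$$

The level curves of $p$ are therefore parallel and have constant geodesic curvature. So they are arcs of coaxial circles. For each homogeneous $q\in\mathcal A$, the derivative along rotations about the common axis vanishes on an open cone, and hence everywhere. We take for $\Theta$ a nontrivial rotation about this axis.

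(iv) *$\Theta$ preserves $D$.* Since $K_m1_D\in\mathcal A$, formula (3.2) gives $\int_Dq\circ\Theta=\int_Dq$ for all polynomials $q$. Thus $\Theta D=D$ up to a null set. By density, all elements of $X_D$ are $\Theta$-invariant.

(v) *$\Theta$ preserves $\Omega$.* Let $v(t)=S(t)1_D\in X$. For $t>0$ this function is analytic in $\Omega$ and belongs to $W^{2,6}(\Omega)\subset C^1(\overline\Omega)$. Let $G$ be the component of $\Omega\cap\Theta\Omega$ that contains the convex set $B_{r_0}(x_0)\cap\Theta B_{r_0}(x_0)$. It contains almost all of $D$. By (iv), $v=v\circ\Theta^{-1}$ almost everywhere on $D$, and by analyticity on $G$.

We have $\partial G\subset\partial\Omega\cup\partial(\Theta\Omega)$. At each point of $\partial G$, the field $\nabla v$ is tangent to whichever of these two surfaces contains the point. The set $G$ has finite perimeter, and almost everywhere on its reduced boundary its normal is normal to that surface [4, Ch. 3]. The Gauss–Green formula applies to $\nabla v\in W^{1,6}$ by extension and mollification. It gives

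$$\frac{d}{dt}\int_Gv=\int_G\Delta v=0 .$$

The limits $t\to0$ and $t\to\infty$ yield $|D|=|G|\,|D|/|\Omega|$. Hence $|G|=|\Omega|$, and the $C^2$ domains $\Omega$ and $\Theta\Omega$ coincide.

Finally, each eigenfunction in $X$ is $\Theta$-invariant on $D$ by (iv), and so on $\Omega$. Hence all elements of $X$ are invariant. This includes $S(t)b'$ for every profile $b'$, and we let $t\to0$. □

## 4 Free Solutions with Large Initial Data

We show that few linear conditions force a very large free solution to become small. The idea is related to the determining modes of Foias and Prodi [12]. What matters here is that the number of conditions grows only like a power of the logarithm of the initial norm.

**Lemma 4.1** *Let $L\ge1$, $0<\sigma\le1$ and $\Lambda=L/\sigma$. If a free solution satisfies $\|y(0)\|\le\exp(L)$ and $P_{\le\Lambda}e(\sigma)=0$, then $\|y(\sigma)\|\le C\Lambda^{3/2}$.*

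**Proof:** Put $\omega(t)=\exp(\Lambda(t-\sigma))$ and $(\tilde e,\tilde\varphi)=\omega y$. Denote the norm of $L^2(0,\sigma;H)$ by $|\cdot|_2$. We have $\|(\tilde e,\tilde\varphi)(0)\|\le1$ and

$$\tilde e'+(A-\Lambda)\tilde e=lA\tilde\varphi .$$

We integrate the modes $\lambda\le\Lambda$ backward from $\sigma$, where they vanish, and the modes $\lambda>\Lambda$ forward from $0$. The convolution kernels acting on $P_\lambda\tilde\varphi$ have $L^1$ norm at most $l\Lambda$ in the first case, and at most $l\lambda\min\{1,(\lambda-\Lambda)^{-1}\}\le2l\Lambda$ in the second. Hence

$$|\tilde e|_2\le1+2l\Lambda|\tilde\varphi|_2 .$$

Testing the phase equation with $\omega^2\varphi$ now gives

$$\int_0^\sigma\!\!\int_\Omega\omega^2\varphi^4\le\tfrac12+(\Lambda+|a|)|\tilde\varphi|_2^2+|\tilde e|_2|\tilde\varphi|_2\le1+C\Lambda|\tilde\varphi|_2^2 .$$

Since $\int_0^\sigma\omega^2\le1/(2\Lambda)$, the Cauchy–Schwarz inequality yields

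$$|\tilde\varphi|_2^4\le\frac{|\Omega|}{2\Lambda}\big(1+C\Lambda|\tilde\varphi|_2^2\big).$$

Therefore $|\tilde\varphi|_2\le C$ and $|\tilde e|_2\le C\Lambda$. On $(\sigma-1/\Lambda,\sigma)$ we have $\omega\ge1/3$, so $\|y(t)\|^2\le C\Lambda^3$ for some $t$ in this interval. Estimate (2.2) with $\bar y=0$ carries the bound to $t=\sigma$. □

**Theorem 4.2** *For every $\delta\in(0,1)$ there is a constant $C_\delta$ with the following property. For each $L\ge2$ there are at most $C_\delta L^{8/5}$ continuous linear functionals on $C([0,\delta];H^2)$ such that every free solution with $\|y(0)\|\le\exp(L)$ on which they vanish satisfies $\|y(\delta)\|\le\delta$.*

**Proof:** Let $\sigma_j=\delta/(4j^2)$ and $\Lambda_j=2^j/\sigma_j$, so that $\sum_j\sigma_j<\delta/2$. With $C$ from Lemma 4.1, choose $j_0=j_0(\delta)$ such that $C\Lambda_j^{3/2}\le\exp(2^{j-1})$ for $j>j_0$. Let $j_1$ be the least integer with $2^{j_1}\ge L$.

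Starting at $t=0$, take consecutive intervals of lengths $\sigma_{j_1},\sigma_{j_1-1},\dots,\sigma_{j_0+1}$. There are none if $j_1\le j_0$. At the end of the interval of length $\sigma_j$, require $P_{\le\Lambda_j}e=0$. By (1.5), the number of these conditions is at most

$$C\sum_{j\le j_1}\Lambda_j^{3/2}\le C_\delta\, j_1^3\,2^{3j_1/2}\le C_\delta L^{8/5}.$$

Repeated use of Lemma 4.1 and (2.2) gives $\|y(\delta/2)\|\le C\exp(2^{j_0})$, which is independent of $L$.

The values $y(\delta)$ of free solutions obeying this bound form a relatively compact set. Indeed, any sequence of such solutions is bounded in $L^2(\delta/2,\delta;V^2)$. By Fatou's lemma, a subsequence is bounded in $V^2$ at some common time. By Rellich's theorem and (2.2), a further subsequence converges in $H^2$ at time $\delta$.

Hence there is $\Lambda_*=\Lambda_*(\delta)$ such that $\|(I-P_{\le\Lambda_*})y(\delta)\|\le\delta$ on this set. We add the conditions $P_{\le\Lambda_*}y(\delta)=0$. □

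## 5 Erasure of the Phase Function

The time periodic response of the heat equation to the source $e^{i\nu t}b$ is $e^{i\nu t}G_\nu$, where $G_\nu=(i\nu+A)^{-1}b$. For $\nu\ge1$ we have $\|G_\nu\|_V\le C$. We also need a pointwise bound from below.

**Lemma 5.1** *Let $b\in V'$ with $\langle b,1\rangle\ne0$. For each $N\in\mathbb N$ there are a number $R\in[N^{1/20},2N^{1/20}]$ and a set $\mathcal J\subset\{R,2R,\dots,3NR\}$ with $N$ elements such that*

$$\max_{\nu\in\mathcal J}\big|\{x\in\Omega:|G_\nu(x)|<\exp(-3N^{0.58})\}\big|\to0\qquad\text{as }N\to\infty .$$

**Proof:** See the appendix. □

A sum of $N$ oscillations may be large only during a fraction of order $1/N$ of each period. The next lemma shows that this suffices for our purpose.

**Lemma 5.2** *Let $I$ be an interval of length at most one, divided into cells of length $p$. Let $\rho\in L^2(I;H)$ satisfy*

$$\int_{I\cap(I-h)}\|\rho(t+h)-\rho(t)\|^2dt\le C_0h\qquad\text{for all }h>0.\tag{5.1}$$

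*Let $\Omega'\subset\Omega$ be measurable and $N\ge2$. Suppose that $0\le w\le2N$ on $\Omega'\times I$, and that $w(x,\cdot)$ has mean one on every cell. Then*

$$\Big|\int_I\int_{\Omega'}\rho\,(w-1)\Big|\le C(C_0p)^{1/2}\log N .$$

**Proof:** Let $E_j$ denote averaging in time over the dyadic subcells of length $h_j=2^{-j}p$. Averaging (5.1) over $h\in(0,h_j)$ gives $\|\rho-E_j\rho\|_{L^2}^2\le C_0h_j$. Moreover, $0\le E_jw\le\min\{2^j,2N\}$ and $\iint E_jw\le|\Omega|$, so that $\|E_jw\|_{L^2}^2\le|\Omega|\min\{2^j,2N\}$. Since $E_0w=1$,

$$\iint\rho\,(w-1)=\sum_{j\ge0}\iint\rho\,(E_{j+1}w-E_jw)=\sum_{j\ge0}\iint(\rho-E_j\rho)\,E_{j+1}w .$$

The $j$-th term has modulus at most $C(C_0p)^{1/2}\min\{1,2^{-j}N\}^{1/2}$. Summation gives the claim. □

**Theorem 5.3** *Assume* (C1). *Let $0<T\le1$, $y_0=(e_0,\varphi_0)\in H^2$ and $f_1\in L^2(0,T;\mathcal U)$. Let $v$ solve $v'+Av=Bf_1$, $v(0)=e_0$. Then*

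$$(v(T),0)\in\mathcal R_T(y_0).$$

**Proof:** Choose $b=Bf_0$ with $\langle b,1\rangle\ne0$. Fix $0<\delta<T/3$, and put $t_1=\delta^2$ and $t_2=T-\delta$. For large $N$, take $R$ and $\mathcal J$ from Lemma 5.1 and set

$$L=N^{0.6},\qquad M=\exp(L).$$

Constants $C$ may depend on $y_0$, $f_1$ and $b$, but not on $\delta$ or $N$.

(i) *A large trajectory that nearly returns.* For $\alpha$ in the unit sphere of $\mathbb R^{\mathcal J}$, let

$$\bar f(t)=M\sum_{\nu\in\mathcal J}\alpha_\nu\cos(\nu t)\,f_0\quad\text{on }(0,t_2),\qquad\bar f=0\quad\text{on }(t_2,T).$$

Let $\bar y=(\bar e,\bar\varphi)$ be the corresponding state with $\bar y(0)=0$. It depends continuously and oddly on $\alpha$. By (2.2), $\|\bar y(t_2)\|\le CM\sqrt N\le\exp(2L)$ for large $N$. Define

$$W(t)=\operatorname{Re}\sum_{\nu\in\mathcal J}\alpha_\nu e^{i\nu t}G_\nu,\qquad U(t)=W(t)-S(t)W(0).$$

On $(0,t_2)$, the function $MU$ solves the heat equation with source $B\bar f$ and initial value zero. We have $\|W(t)\|_V\le C\sqrt N$ and $\|U\|_{H^1(Q)}\le CN^2$.

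We require that $P_{\le L/t_1}W(0)=0$, and that the functionals of Theorem 4.2, with $2L$ in place of $L$, vanish on $\bar y(t_2+\cdot)$. These are at most $C_\delta L^{8/5}=C_\delta N^{0.96}$ scalar equations, each odd and continuous in $\alpha$. For large $N$ their number is less than $N$. By the Borsuk–Ulam theorem they have a solution $\alpha$, which we fix. Then

$$\|\bar y(T)\|\le\delta,\qquad\|MS(t)W(0)\|\le C\sqrt N\quad\text{for }t\ge t_1.\tag{5.2}$$

Let $y$ be the state with control $\bar f+f_1$ and initial value $y_0$, and put $(\zeta,\psi)=y-\bar y$. By (2.2) and (2.5),

$$\sup_t\|(\zeta,\psi)\|^2+\int_0^T\|\psi\|_V^2+\int_Q\bar\varphi^2\psi^2+\int_Q\psi^4\le C.\tag{5.3}$$

(ii) *The difference $\psi$ is small where $W$ is not.* We work on $\Omega\times(0,t_2)$. With $z=\bar e-MU$ we have

$$\bar\varphi'+dA\bar\varphi+\bar\varphi^3=k:=MU+z+a\bar\varphi ,$$

and (2.3) gives $\sup_t\|(z,\bar\varphi)\|\le C(MN^2)^{2/3}$.

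Let $r(s)=s^{1/3}$ for $|s|\ge M^{-1/4}$ and $r(s)=M^{1/6}s$ otherwise. The function $\chi=M^{1/3}r(U)$ satisfies

$$\chi(0)=0,\qquad|MU-\chi^3|\le M^{3/4},\qquad\|\chi\|_{H^1(Q)}\le CM^{1/2}N^2 .$$

Since $M$ grows faster than every power of $N$, we obtain $\|k-\chi^3-\chi_t\|_{L^2}\le CM^{3/4}$. Lemma 2.2 then yields $\|\bar\varphi-\chi\|_{L^4}\le CNM^{1/4}$. Pointwise,

$$|MW|^{1/3}\le|\bar\varphi|+|\bar\varphi-\chi|+M^{1/4}+|MS(t)W(0)|^{1/3}.$$

By (5.2), the last three terms have norm at most $CNM^{1/4}$ in $L^4(\Omega\times(t_1,t_2))$. Multiplying by $|\psi|$ and using (5.3), we find

$$\big\||W|^{1/3}\psi\big\|_{L^2(\Omega\times(t_1,t_2))}\le CNM^{-1/12}.\tag{5.4}$$

The function $W(x,\cdot)$ has period $p=2\pi/R$ and mean square

$$m(x)=\tfrac12\sum_{\nu\in\mathcal J}\alpha_\nu^2|G_\nu(x)|^2 ,$$

and $W^2\le2Nm$. Some $\alpha_\nu^2$ is at least $1/N$. By Lemma 5.1, $m\ge(2N)^{-1}\exp(-6N^{0.58})$ on a set $\Omega_N$ with $|\Omega\setminus\Omega_N|\to0$. On $\Omega_N$ put $w=W^2/m$. Then

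$$w\le(2N)^{5/6}w^{1/6}\le2N\exp(N^{0.58})\,|W|^{1/3},$$

and (5.4) implies

$$\int_{t_1}^{t_2}\!\!\int_{\Omega_N}|\psi|\,w\le CN^2\exp\big(N^{0.58}-\tfrac1{12}N^{0.6}\big)\to0 .\tag{5.5}$$

(iii) *Removal of the weight.* We claim that $\rho=|\psi|$ satisfies (5.1) on $(0,T)$, uniformly in $N$. We have

$$\psi'+dA\psi+(\varphi^2+\varphi\bar\varphi+\bar\varphi^2)\psi=a\psi+\zeta ,$$

and the coefficient in parentheses is nonnegative. Test with $\eta\psi(\psi^2+\epsilon)^{-1/2}$, where $0\le\eta\in V\cap L^\infty(\Omega)$, and let $\epsilon\to0$. This gives Kato's inequality in the form

$$(\rho(t+h)-\rho(t),\eta)\le C\|\eta\|_V\int_t^{t+h}\big(\|\psi\|_V+\|\zeta\|\big)\,ds .$$

By truncation it holds for all $0\le\eta\in V$. We insert $\eta=\rho(t+h)$ and use the identity

$$\|\rho(t+h)-\rho(t)\|^2=2\big(\rho(t+h)-\rho(t),\rho(t+h)\big)+\|\rho(t)\|^2-\|\rho(t+h)\|^2 .$$

After integration in $t$, the first term on the right is at most $Ch$ by (5.3). The other two telescope and contribute at most $h\sup_t\|\rho\|^2$. This proves the claim.

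Let $I_N$ be the union of the complete periods in $(t_1,t_2)$, counted from $t_1$. Since $p^{1/2}\log N\to0$, Lemma 5.2 and (5.5) show that $\int_{I_N}\int_{\Omega_N}|\psi|\to0$. The rest of $\Omega\times(t_1,t_2)$ has measure tending to zero, and $\psi$ is bounded in $L^4$. Hence $\psi\to0$ in $L^2(\Omega\times(t_1,t_2))$. Because $t_1=\delta^2$, for large $N$ we have

$$\|\psi\|_{L^2(0,t_2;H)}\le C\delta .$$

(iv) *Conclusion.* The function $\zeta-v$ solves $(\zeta-v)'+A(\zeta-v)=lA\psi$ with initial value zero. Young's inequality in each mode gives

$$\|\zeta-v\|_{L^2(0,t_2;H)}\le l\|\psi\|_{L^2(0,t_2;H)}.$$

So there is $s\in(T-2\delta,T-\delta)$ with $\|(\zeta-v,\psi)(s)\|\le C\sqrt\delta$.

The pair $\bar y+(v,0)$ solves (2.1) with right hand side $(B(\bar f+f_1),-v)$. Comparing it with $y$ on $(s,T)$ by (2.2), and using (5.2), we obtain

$$\|y(T)-(v(T),0)\|\le C\sqrt\delta .$$

Since $\delta$ was arbitrary, the theorem follows. □

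## 6 Control of the Enthalpy

In this section we assume (C1). Let $\mathcal T$ be the set of all $w\in H$ such that

$$(S(T)e_0+sw,\,0)\in\mathcal R_T(y_0)\qquad\text{for all }y_0=(e_0,\varphi_0)\in H^2,\ s\in\mathbb R,\ 0<T\le1 .$$

Our aim is to show that $\mathcal T$ is an invariant factor.

**Lemma 6.1** *The set $\mathcal T$ is a closed subspace of $H$. It is invariant under $S$, and it contains the constants and $S(t)B\mathcal U$ for $t>0$. Moreover, let $v\in H$ and $j\in\{0,1\}$ satisfy*

$$(S(T)e_0+sA^jS(h)v,\,0)\in\mathcal R_T(y_0)\qquad\text{for all }y_0\in H^2,\ s\in\mathbb R,\ 0<h<T\le1.\tag{6.1}$$

*Then $P_\lambda v\in\mathcal T$ for all $\lambda$, and hence $v\in\mathcal T$.*

**Proof:** The set $\mathcal T$ is closed, and $0\in\mathcal T$ by Theorem 5.3. For $w_1,w_2\in\mathcal T$ and $0<h<T$, the rule (2.6) gives

$$(S(T)e_0+sS(h)w_1+sw_2,\,0)\in\mathcal R_T(y_0).\tag{6.2}$$

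Letting $h\to0$ shows that $\mathcal T$ is a subspace.

The vectors $\int_0^TS(T-t)Bf_1(t)\,dt$ are dense in the closed span of $\{S(t)b:0<t<T,\ b\in B\mathcal U\}$. By Theorem 5.3 and Lemma 2.3, $P_\lambda b\in\mathcal T$ for every profile $b$. Hence $S(t)B\mathcal U\subset\mathcal T$. By (C1), the choice $\lambda=0$ gives the constants.

Assume (6.1), and let $T>h_1>\dots>h_m>0$. Divide $[0,T]$ into intervals $[T_{i-1},T_i]$ such that the $i$-th contains $T-h_i$ in its interior. On this interval apply (6.1) with $h=T_i-T+h_i$. By (2.6),

$$\Big(S(T)e_0+\sum_is_iA^jS(h_i)v,\ 0\Big)\in\mathcal R_T(y_0)$$

for all real $s_i$. Lemma 2.3 gives $\lambda^jP_\lambda v\in\mathcal T$. The remaining component $P_0v$ is constant, so it also lies in $\mathcal T$.

Finally, by (6.2) with $w_2=0$, every $v\in\mathcal T$ satisfies (6.1) with $j=0$. Thus $\mathcal T$ is invariant under all $P_\lambda$, and so under $S$. □

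The next step uses the positivity of the latent heat in an essential way.

**Lemma 6.2** *If $w\in\mathcal T$, then $w^{1/3}\in\mathcal T$.*

**Proof:** We verify (6.1) for $v=w^{1/3}$ and $j=1$. Since $w$ can be replaced by $-w$, it suffices to consider $s>0$. Let $K$ be large and put $\sigma=sK^{-1/3}/l$.

We concatenate three motions. In time $T-h-\sigma$ we move to $(e_1+Kw,0)$, where $e_1=S(T-h-\sigma)e_0$. We then follow the free solution $(e,\varphi)$ from this state for time $\sigma$. In the remaining time $h$ we apply the definition of $\mathcal T$ to its element $-KS(\sigma+h)w$. Duhamel's formula for $e$ and (2.6) give

$$\Big(S(T)e_0+l\int_0^\sigma AS(h+\sigma-t)\varphi(t)\,dt,\ 0\Big)\in\mathcal R_T(y_0).\tag{6.3}$$

Put $z=e-KS(t)w$. By (2.3), $\sup_t\|(z,\varphi)\|^2=O(1+\sigma K^{4/3})=O(K)$. For $\chi\in V$, apply Lemma 2.2 on $(0,\sigma)$ with the comparison function $K^{1/3}\chi$ and with $k=KS(t)w+z+a\varphi$. After division by $\sigma K^{4/3}=sK/l$, we obtain

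$$\limsup_{K\to\infty}\frac1\sigma\int_0^\sigma\|K^{-1/3}\varphi-\chi\|_{L^4(\Omega)}^4\,dt\le C\int_\Omega|w-\chi^3|^{4/3}.$$

Letting $\chi\to v$ in $L^4(\Omega)$ shows that $\sigma^{-1}\int_0^\sigma\|K^{-1/3}\varphi-v\|\,dt\to0$. The operators $AS(t)$ are norm continuous for $t>0$. Hence the integral term in (6.3) converges to $sAS(h)v$, which proves (6.1). □

**Corollary 6.3** *The space $\mathcal T$ is an invariant factor. If* (C2) *holds as well, then $H\times\{0\}\subset\mathcal R_T(y_0)$ for all $y_0\in H^2$ and $0<T\le1$.*

**Proof:** Let $w\in\mathcal T$ and $s\in\mathbb R$. The iterated cube roots of $w-s$ converge in $H$ to $\operatorname{sign}(w-s)$, which therefore lies in $\mathcal T$. Since $\operatorname{sign}(w-s-1/k)\to2\cdot1_{\{w>s\}}-1$ as $k\to\infty$, we get $1_{\{w>s\}}\in\mathcal T$.

The family $\mathfrak F=\{D:1_D\in\mathcal T\}$ is closed under complements and increasing unions. It is also closed under finite unions, because $D\cup D'=\{1_D+1_{D'}>1/2\}$. So it is a $\sigma$-algebra. All elements of $\mathcal T$ are $\mathfrak F$-measurable, and $\mathcal T$ contains all $\mathfrak F$-simple functions. Thus $\mathcal T=L^2(\Omega,\mathfrak F)$, and Lemma 6.1 shows that it is an invariant factor. Under (C2) it equals $H$. □

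## 7 Global Controllability of the Phase Field Equation

It remains to produce the phase function. We do this with a rapidly oscillating enthalpy. The oscillation dies out quickly, but through the cubic term it leaves a prescribed mean in $\varphi$.

**Lemma 7.1** *Let $y_1\in H^2$ and $\epsilon>0$. For every sufficiently small $\delta>0$ there is $w\in H$ such that the free solution with $y(0)=(w,0)$ satisfies $\|y(\delta)-y_1\|\le\epsilon$.*

**Proof:** (i) *A periodic problem.* For functions of $(\theta,\sigma)\in(\mathbb R/2\pi\mathbb Z)\times[0,\infty)$ let

$$\mathcal L(Z,\Phi)=\big(Z_\sigma-(Z-l\Phi)_{\theta\theta},\ \Phi_\sigma-d\Phi_{\theta\theta}\big),\qquad U_0=e^{-\sigma}\cos\theta+e^{-4\sigma}\cos2\theta .$$

Define $Y_i=(Z_i,\Phi_i)$, with zero initial values, by

$$\mathcal LY_1=(0,U_0),\qquad\mathcal LY_2=(0,-\Phi_1^3).$$

These are trigonometric polynomials in $\theta$. In particular, $\Phi_1=p_1(\sigma)\cos\theta+p_2(\sigma)\cos2\theta$ with $p_1,p_2>0$ for $\sigma>0$. The mean of $\Phi_1^3$ in $\theta$ is $\frac34p_1^2p_2$. Put

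$$m_0=\tfrac34\int_0^\infty p_1^2p_2\,d\sigma>0 .$$

Solving mode by mode shows that $Y_1$, $Y_2+(0,m_0)$ and their $\theta$-derivatives are $O(e^{-c\sigma})$ for some $c>0$.

(ii) *The initial value.* By density we may assume that $y_1=(e_1,-m_0\chi^3)$ with $e_1\in V$ and $\chi\in C_c^\infty(\Omega)$. For large $k$ let

$$U(t)=k^{8/3}S(t)\big[\chi\,(\cos kx_1+\cos2kx_1)\big],\qquad w=e_1+U(0).$$

For $j=1,2$, put $v=\chi\cos(jkx_1)$ and $\mu=j^2k^2$. Then $\|(A-\mu)^iv\|\le Ck^i$ for $i\le3$. Distinguishing the cases $\lambda\ge\mu/2$ and $\lambda<\mu/2$, we see that

$$|e^{-t\lambda}-e^{-t\mu}|\le t|\lambda-\mu|e^{-t\mu/2}+(2|\lambda-\mu|/\mu)^3 .$$

Consequently $\|S(t)v-e^{-t\mu}v\|\le C(tke^{-tk^2/2}+k^{-3})$. For fixed $\delta\le1$ this gives

$$\int_0^\delta\|U-k^{8/3}\chi U_0(kx_1,k^2t)\|\,dt\le Ck^{-1/3},\qquad\lim_{k\to\infty}\|U(\delta)\|=0 .\tag{7.1}$$

(iii) *Comparison.* The pair $y-(U,0)$ solves (2.1) with right hand side $(0,U)$ and initial value $(e_1,0)$. The function

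$$y^a=(e_1,0)+k^{2/3}\chi\,Y_1(kx_1,k^2t)+\chi^3\,Y_2(kx_1,k^2t)$$

has the same initial value. When it is inserted into (2.1), the terms $\pm k^2\chi^3\Phi_1^3$ cancel. Its right hand side is

$$\big(Ae_1,\ k^{8/3}\chi U_0(kx_1,k^2t)-e_1\big)+O\big(1+k^{5/3}e^{-ck^2t}\big),$$

where the remainder is bounded pointwise. By (2.2) and (7.1),

$$\|y(\delta)-(U(\delta),0)-y^a(\delta)\|\le C(\sqrt\delta+k^{-1/3}),$$

with $C$ independent of $\delta$ and $k$. Moreover, $y^a(\delta)\to y_1$ as $k\to\infty$. We choose first $\delta$ small and then $k$ large. □

**Theorem 7.2** *Under* (A1)–(A3), *the following statements are equivalent.*

(i) *The system (1.1), (1.2) is controllable in some time $T>0$.*

(ii) *It is controllable in every time $T>0$.*

(iii) *The conditions* (C1) *and* (C2) *hold.*

**Proof:** Clearly (ii) implies (i), and (i) implies (iii) by Lemma 3.1.

Assume (iii), and let $y_0,y_1\in H^2$ and $\epsilon>0$. We may suppose that $T\le1$, since the system can first be left uncontrolled. Take $\delta<T$ and $w$ from Lemma 7.1. By Corollary 6.3, $(w,0)\in\mathcal R_{T-\delta}(y_0)$. By (2.6), the closed set $\mathcal R_T(y_0)$ contains a point within distance $\epsilon$ of $y_1$. Hence $\mathcal R_T(y_0)=H^2$. □

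By (2.2) and density, the controls can be taken in $C_c^\infty(0,T;\mathcal U)$.

**Corollary 7.3** (i) *Let $\Omega$ be of class $C^2$, and consider one heater (1.3) satisfying (1.4). For any $T>0$, the system is controllable in time $T$ if and only if $\int_\Omega b\ne0$ and no isometry other than the identity preserves both $\Omega$ and $b$.*

(ii) *The system is controllable in every time by an $L^2$ heat flux through any nonempty relatively open part of $\partial\Omega$. The same holds for an $L^2$ source distributed over any subset of $\Omega$ of positive measure.*

**Proof:** Part (i) combines Theorems 3.2 and 7.2.

For (ii), note that the orthogonal complement of an invariant factor is spanned by eigenfunctions that annihilate all profiles. So (C1) and (C2) hold if no such eigenfunction exists. For distributed sources this follows from analyticity. If an eigenfunction has zero trace on an open part of $\partial\Omega$, its extension by zero across that part solves the Helmholtz equation weakly. The extension is then analytic and vanishes on an open set, which is impossible. □

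We finally return to the matching problem of [17, 19]. A localized heater cannot approximate arbitrary pairs $(u_d,\varphi_d)$ in $L^2(Q)^2$, because the first equation in (1.1) is a closed linear constraint away from the heater. It can, however, follow them for all but an arbitrarily small part of the time.

**Corollary 7.4** *Assume* (C1) *and* (C2). *For all initial values in $H^2$, all $u_d,\varphi_d\in L^2(Q)$ and all $\epsilon>0$, there is a control such that*

$$\|u(t)-u_d(t)\|+\|\varphi(t)-\varphi_d(t)\|\le\epsilon$$

*for all $t\in(0,T)$ outside a set of measure at most $\epsilon$.*

**Proof:** Approximate the target by a step function of time, with error at most $\epsilon'$ outside a set of measure $\epsilon'$. Refine the partition until the free solution starting at each of the finitely many values moves by at most $\epsilon'$ during one subinterval. On the first fraction $\epsilon'$ of each subinterval, steer to within $\epsilon'$ of the corresponding value by Theorem 7.2. On the rest use $f=0$. By (2.2), the error is at most $C\epsilon'$ outside a set of measure $C\epsilon'$. □

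## 8 Appendix

We prove Lemma 5.1. Step (i) is an averaged form of a classical estimate of Ahlfors and Heins [3]. For the facts on Hardy spaces, see [13, Ch. II].

(i) *A scalar estimate.* Let $F\not\equiv0$ belong to the Hardy space of exponent two on $\{\operatorname{Re}\zeta>0\}$, and let $|\vartheta|<\pi/2$. We claim that

$$\frac1Y\int_Y^{2Y}\log^+\frac1{|F(re^{i\vartheta})|}\,dr\le C_{F,\vartheta}\,Y,\qquad Y\ge1 .\tag{8.1}$$

The function $F$ is a quotient of two holomorphic functions bounded by one, so we may assume that $|F|\le1$. Then

$$-\log|F(\zeta)|=h(\zeta)+\sum_k\tfrac12\log\Big(1+\frac{4\operatorname{Re}\zeta\,\operatorname{Re}\zeta_k}{|\zeta-\zeta_k|^2}\Big).$$

Here $h\ge0$ is harmonic, and the zeros $\zeta_k$ satisfy $\sum_k\beta_k<\infty$ with $\beta_k=\operatorname{Re}\zeta_k/(1+|\zeta_k|^2)$. Harnack's inequality gives $h\le CY$ on the segment of integration.

Put $c=\frac12\cos\vartheta$. If $\zeta_k$ has distance at least $cY$ from the segment, then $1+|\zeta_k|\le C|\zeta-\zeta_k|$ there, and the $k$-th term is at most $CY\beta_k$. Otherwise $\operatorname{Re}\zeta_k\ge cY$ and $|\zeta_k|\le3Y$, so that $Y\beta_k\ge c/10$. In this case the mean of the $k$-th term is bounded by a constant, and hence again by $CY\beta_k$. Summation proves (8.1).

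(ii) *Application to the resolvent.* For $\operatorname{Re}\zeta>0$ let $p=\zeta^{1.9}$ and

$$F(\zeta)=(1+\zeta)^{-2}\,p\,(p+A)^{-1}b .$$

Since $|\arg p|<0.95\pi$, we have $|p|+\lambda\le C|p+\lambda|$ for $\lambda\ge0$. Therefore $\|p(p+A)^{-1}b\|\le C(1+|p|^{1/2})$ and $\|F(\zeta)\|\le C/|1+\zeta|$.

By the Paley–Wiener theorem, $F$ is the Laplace transform of an element of $L^2(\Omega\times(0,\infty))$. By Fubini's theorem, it has a jointly measurable representative $F_x(\zeta)$ such that $F_x$ belongs to the scalar Hardy space for almost every $x$. As $\zeta\downarrow0$, $F(\zeta)$ converges in $H$ to the nonzero constant $\langle b,1\rangle/|\Omega|$. Hence $F_x\not\equiv0$ for almost every $x$.

On the ray $\vartheta=\pi/3.8$ we have $p=i\nu$ with $\nu=r^{1.9}$, and $|G_\nu(x)|\ge|F_x(re^{i\vartheta})|$ for $r\ge1$. Since $\nu^{0.55}=r^{1.045}$, estimate (8.1) and Chebyshev's inequality show that the set

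$$\{\nu\ge1:|G_\nu(x)|<\exp(-\nu^{0.55})\}$$

has density zero at infinity for almost every $x$. Let $q(\nu)$ be the measure of $\{x:|G_\nu(x)|<\exp(-\nu^{0.55})\}$. Dominated convergence gives

$$\eta(Y):=\sup_{Y'\ge Y}\frac1{Y'}\int_{Y'}^{2Y'}q(\nu)\,d\nu\to0\qquad\text{as }Y\to\infty .$$

(iii) *Choice of the frequencies.* Let $R_0=N^{1/20}$. The mean over $R\in[R_0,2R_0]$ of

$$\frac1{3N}\sum_{j=1}^{3N}q(jR)$$

is at most $\eta(R_0)$. Choose $R$ for which this expression is at most $\eta(R_0)$. Then at least $N$ of the frequencies $jR$ satisfy $q(jR)\le2\eta(R_0)$, and we let $\mathcal J$ consist of $N$ of them. Each $\nu\in\mathcal J$ obeys $\nu^{0.55}\le(6N^{1.05})^{0.55}\le3N^{0.58}$. This proves Lemma 5.1. □

## References

[1] A. A. AGRACHEV, *Some open problems*, in Geometric Control Theory and Sub-Riemannian Geometry, Springer INdAM Series 5, Springer, 2014, pp. 1–13.

[2] A. A. AGRACHEV AND A. V. SARYCHEV, *Navier–Stokes equations: controllability by means of low modes forcing*, J. Math. Fluid Mech., 7 (2005), pp. 108–152.

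[3] L. AHLFORS AND M. HEINS, *Questions of regularity connected with the Phragmén–Lindelöf principle*, Ann. of Math., 50 (1949), pp. 341–346.

[4] L. AMBROSIO, N. FUSCO, AND D. PALLARA, *Functions of Bounded Variation and Free Discontinuity Problems*, Oxford University Press, 2000.

[5] F. AMMAR-KHODJA, A. BENABDALLAH, C. DUPAIX, AND I. KOSTIN, *Controllability to the trajectories of phase-field models by one control force*, SIAM J. Control Optim., 42 (2003), pp. 1661–1680.

[6] S. ANIŢA AND D. TATARU, *Null controllability for the dissipative semilinear heat equation*, Appl. Math. Optim., 46 (2002), pp. 97–105.

[7] V. BARBU, *Local controllability of the phase field system*, Nonlinear Anal., 50 (2002), pp. 363–372.

[8] G. CAGINALP, *An analysis of a phase field model of a free boundary*, Arch. Rational Mech. Anal., 92 (1986), pp. 205–245.

[9] J.-M. CORON, *Control and Nonlinearity*, American Mathematical Society, 2007.

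[10] E. B. DAVIES, *Heat Kernels and Spectral Theory*, Cambridge University Press, 1989.

[11] V. DELLE ROSE, A. KOZACHINSKIY, C. ROJAS, M. PETRACHE, AND P. BARCELÓ, *Three iterations of $(d-1)$-WL test distinguish non isometric clouds of $d$-dimensional points*, in Advances in Neural Information Processing Systems 36, 2023.

[12] C. FOIAS AND G. PRODI, *Sur le comportement global des solutions non-stationnaires des équations de Navier–Stokes en dimension 2*, Rend. Sem. Mat. Univ. Padova, 39 (1967), pp. 1–34.

[13] J. B. GARNETT, *Bounded Analytic Functions*, Academic Press, 1981.

[14] N. E. GLATT-HOLTZ, D. P. HERZOG, AND J. C. MATTINGLY, *Scaling and saturation in infinite-dimensional control problems with applications to stochastic partial differential equations*, Ann. PDE, 4 (2018), article 16.

[15] M. GONZÁLEZ-BURGOS AND R. PÉREZ-GARCÍA, *Controllability results for some nonlinear coupled parabolic systems by one control force*, Asymptot. Anal., 46 (2006), pp. 123–162.

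[16] M. GONZÁLEZ-BURGOS AND G. R. SOUSA-NETO, *Boundary controllability of a one-dimensional phase-field system with one control force*, J. Differential Equations, 269 (2020).

[17] M. HEINKENSCHLOSS AND F. TRÖLTZSCH, *Analysis of the Lagrange–SQP–Newton method for the control of a phase field equation*, Control Cybernet., 28 (1999), pp. 177–211.

[18] V. HERNÁNDEZ-SANTAMARÍA, S. MAJUMDAR, AND L. DE TERESA, *Global controllability of the Cahn–Hilliard equation*, arXiv:2512.12562, 2025.

[19] K.-H. HOFFMANN AND L. JIANG, *Optimal control of a phase field model for solidification*, Numer. Funct. Anal. Optim., 13 (1992), pp. 11–27.

[20] J.-L. LIONS, *Quelques méthodes de résolution des problèmes aux limites non linéaires*, Dunod, Paris, 1969.

[21] R. A. E. MENDES AND M. RADESCHI, *Laplacian algebras, manifold submetries, and the inverse invariant theory problem*, Geom. Funct. Anal., 30 (2020), pp. 536–573.

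[22] V. NERSESYAN, *Approximate controllability of nonlinear parabolic PDEs in arbitrary space dimension*, Math. Control Relat. Fields, 11 (2021), pp. 237–251.

[23] V. NERSESYAN AND M. RISSEL, *Localized and degenerate controls for the incompressible Navier–Stokes system*, Comm. Pure Appl. Math., 78 (2025).
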